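# Learning the Minimizers of Noisy Submodular Oracles from Multiple-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a random submodular function on $n$ elements, each independent copy of which can be evaluated at only $k$ sets. Earlier work minimizes the mean of such a function. We ask what the same feedback reveals about the minimizers of the copies themselves. We show that $k=n+1$ points determine the joint distribution of the smallest minimizer and the minimum value, and that $k=n$ points do not determine even the expected minimum. The threshold is exactly $s+1$ if every copy has a minimizer of size at most $s$, and at most $2M+1$ for functions with $M+1$ equally spaced values. Allowing error helps by at most a logarithmic factor. For some $k=\Omega(n/\log n)$, two distributions give identical feedback although the minimizer is almost always nearly empty under one and nearly full under the other. Finally, for real values in $[-1,1]$, estimating just the expected minimum to a fixed accuracy requires $k=\Omega(\sqrt{n/\log n})$, however many copies are available.

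## 1 Introduction

A function $g:2^{[n]}\to\mathbb R$ is *submodular* if
$$g(X)+g(Y)\ge g(X\cap Y)+g(X\cup Y)\qquad(X,Y\subseteq[n]).$$
Ito [12] introduced submodular function minimization (SFM) with noisy evaluation oracles. In round $t$ of his *$k$-point feedback* model, an algorithm chooses $k$ sets and sees their values under a fresh random function $\hat f_t$. The goal is to minimize $\mathbf E[\hat f]$. His sharpest bounds assume that each $\hat f_t$ is itself submodular.

That assumption gives every oracle its own SFM problem, and the solutions of these problems are of interest too. In the pricing application of [12], $\hat f_t(X)$ is the loss on day $t$ when the products in $X$ are discounted, and $k$ is the number of arms in an A/B test. A seller may ask on what fraction of days a given product ought to be discounted. The seller may also ask how much a perfect daily forecast would save, which is
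$$\min_X\mathbf E[\hat f(X)]-\mathbf E\Big[\min_X\hat f(X)\Big].$$
This leads to our question: **how many points per oracle are needed to learn the distribution of the oracle's own minimizer and minimum value?**

Minimizing the oracles one by one is not an option, since finding a minimum value with one batch of queries can require $\Omega(2^n)$ of them. Nevertheless, the answer is exactly $n+1$. Table 1 summarizes the results.

**Table 1:** Points per oracle for learning the distribution of the minimizer and the minimum value, with unlimited rounds.

| Oracles | Sufficient | Not sufficient |
|---|---|---|
| only the mean is submodular | $2^n$ | $2^n-1$ |
| submodular | $n+1$ | $n$ |
| submodular, minimizer of size $\le s$ | $s+1$ | $s$ |
| submodular, $M+1$ equally spaced values | $2M+1$ | $\min\{M,n\}$ |
| submodular, constant error allowed | $n+1$ | $cn/\log n$ |
| submodular, only $\mathbf E[\min\hat f]$, constant error allowed | $n+1$ | $c\sqrt{n/\log n}$ |

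The algorithm rests on an identity whose simplest case is
$$\min_X g(X)=\sum_{\mathcal C}(-1)^{|\mathcal C|-1}\max_{X\in \mathcal C}g(X),\tag{1}$$
where $\mathcal C$ ranges over the nonempty chains of subsets of $[n]$. Each term reads at most $n+1$ values, and different terms can be measured on different oracles. The number of rounds is exponential in general, and we show that this cannot be avoided.

The main technical work is in the lower bounds that allow error. By duality, we must control sums of functions of $k$ values, knowing only that the sum is bounded on submodular inputs. We do this with an exact expansion around functions that depend on few coordinates of a hidden minimizer. Every small perturbation of these functions is submodular, so inequalities for bounded polynomials apply to each term.

## 2 Related Work

Ito [12] and Hazan and Kale [11] compete with a single set, which minimizes the mean or the sum of the oracles. The quantity $\mathbf E[\min\hat f]$ is the *wait-and-see value* of stochastic programming [14]. We know of no earlier study of it under $k$-point feedback.

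*SFM with an exact oracle* gives indirect bounds for our problem, because the output distribution of a $q$-query algorithm is determined by $q$-point marginals. Thus Jiang's algorithm [13] gives $k=O(n^2\log n)$, and that of Axelrod et al. [1] gives $k=\tilde O(n/\varepsilon^2)$ for the expected minimum within $\varepsilon$. No deterministic algorithm can give $n+1$ in this way, since Chakrabarty et al. [7] proved an $\Omega(n\log n)$ query lower bound. One of our hard families is a variant of their layered functions. Another is based on a function of Harvey [10].

*Alternating sums over chains* are classical. They appear in reduced inclusion–exclusion formulas [15; 9]. They also appear in the Brianchon–Gram decomposition of base polytopes by Derksen and Fink [8], which is the closest relative of (1) that we know. Our proof of (1) is the standard conical contraction argument for posets [2], written as a counting argument.

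The duality between *bounded indistinguishability* and approximate degree is developed in [3]. Lower bounds for hidden-string problems by reduction to parity are due to Buhrman and de Wolf [5] and were strengthened by Bun and Voronova [6]. We use this reduction in Theorem 4, together with Sherstov's power-series method for making polynomials robust [16]. That method needs a polynomial bounded on all Boolean inputs, which we are not given. The difference matters: Harvey's three-valued functions underlie Theorem 4, yet five points suffice if all oracles are promised to be of that form. Lemma 6 overcomes this obstacle.

## 3 Problem Setting

Let $\mathcal F$ be the set of submodular functions $2^{[n]}\to[-1,1]$. The minimizers of $g\in\mathcal F$ are closed under intersection. Write $X^*(g)$ for the smallest one and $m(g)$ for the minimum value.

The oracles $\hat f_1,\dots,\hat f_T$ are drawn independently from an unknown distribution $P$ on $\mathcal F$. In round $t$, the algorithm selects $k$ sets on the basis of earlier rounds and then observes $\hat f_t$ on them. Given a Borel function $\varphi:2^{[n]}\times[-1,1]\to[-1,1]$, it outputs an estimate $\hat\theta$ of
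$$\theta(P)=\mathbf E_P\big[\varphi(X^*(\hat f),m(\hat f))\big].$$
Its error is $\mathbf E|\hat\theta-\theta(P)|$. Examples of $\theta$ are $\mathbf E[m(\hat f)]$, $\Pr[m(\hat f)\le v]$ and $\Pr[i\in X^*(\hat f)]$.

Two distributions are *$k$-indistinguishable* if they give the same law to $(\hat f(X_1),\dots,\hat f(X_k))$ for all $X_1,\dots,X_k$. Every algorithm then has the same output distribution under both, for every $T$.

The following assumptions apply only where stated.

**Assumption 1.** *$|X^*(\hat f)|\le s$ almost surely, for a known $s\le n$.*

**Assumption 2.** *The values of $\hat f$ lie in a known arithmetic progression with $M+1$ terms.*

## 4 Our Contribution

We begin with the positive result. Assumption 1 always holds with $s=n$.

**Theorem 1.**

*(a) Under Assumption 1, if $k\ge s+1$, there is an algorithm whose estimate is unbiased and has error at most*
$$\frac{2^{s+1}\,n!}{(n-s)!\,\sqrt T}.$$

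*(b) Under Assumption 2, if $k\ge 2M+1$, there is an algorithm whose estimate is unbiased and has error at most $C(n,M)/\sqrt T$.*

The next theorem shows that $s+1$ is optimal, that $2M+1$ is within a factor of two of optimal when $M\le n$, and that exponentially many rounds are necessary.

**Theorem 2.** *Let $\theta(P)=\mathbf E_P[m(\hat f)]$.*

*(a) For $1\le s\le n$, there are $s$-indistinguishable $P,Q$ with $\theta(P)\ne\theta(Q)$. They satisfy Assumption 1, and Assumption 2 with $M=s$.*

*(b) For $k=n+1$, every algorithm has worst-case error $\Omega\big(n^{-1}2^{-n}\min\{1,\sqrt{n!/T}\}\big)$.*

*(c) For every $k$, every algorithm has worst-case error $\Omega\big(\min\{1,\sqrt{2^n/(kT)}\}\big)$, even for values in $\{-1,0,1\}$.*

In particular, for $k=n+1$ and $T\ge n!$, the optimal error is $2^{\Theta(n\log n)}/\sqrt T$.

The gap in Theorem 2(a) is exponentially small, so one might hope that far fewer points suffice for approximate answers. The last two theorems limit this hope. In both, $n\ge2$ and $k\ge1$.

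**Theorem 3.** *There is a constant $C$ with the following property. For every integer $r$ with $Ck\log n\le r<n/2$, there are $k$-indistinguishable $P,Q$ and a number $v$ such that*
$$\Pr_P\big[\,|X^*|\le r,\ m\le v\,\big]\ge1-2^{-r/2},\qquad \Pr_Q\big[\,|X^*|\ge n-r,\ m>v\,\big]\ge1-2^{-r/2}.$$

The functions in Theorem 3 use exponentially small differences in value. Theorem 4 gives a gap on the scale of the whole range.

**Theorem 4.** *There is a constant $c>0$ such that, if $k\le c\sqrt{n/\log n}$, there are $k$-indistinguishable $P,Q$ with $\mathbf E_Q[m]-\mathbf E_P[m]\ge1/5$.*

Hence the dimension-free bound of Theorem 1(b) has no analogue for real values, even at a fixed accuracy.

Submodularity of the individual oracles is essential in Theorem 1. Consider a uniformly random $\pm1$-valued function, conditioned on having an even, or an odd, number of values $-1$. The two distributions have mean zero and are $(2^n-1)$-indistinguishable, but their expected minima differ.

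## 5 Algorithm

### 5.1 An Identity over Chains

Let $\mathfrak C_s$ be the set of nonempty chains whose members have size at most $s$. For a chain $\mathcal C$, let $\operatorname{top}_g(\mathcal C)$ be the largest set among the maximizers of $g$ on $\mathcal C$.

**Lemma 1.** *If $g\in\mathcal F$ and $|X^*(g)|\le s$, then*
$$\varphi(X^*(g),m(g))=\sum_{\mathcal C\in\mathfrak C_s}(-1)^{|\mathcal C|-1}\varphi\big(\operatorname{top}_g(\mathcal C),\,g(\operatorname{top}_g(\mathcal C))\big).\tag{2}$$

For functions with few values, the terms can be broken up further.

**Lemma 2.** *Consider the functions $g\in\mathcal F$ with values in a fixed progression of $M+1$ terms. On these functions, $\varphi(X^*(g),m(g))$ equals a sum of terms that each read $g$ on at most $2M+1$ fixed sets. The number and the magnitudes of the terms are bounded in terms of $n$ and $M$.*

All lemmas are proved in Appendix A.

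### 5.2 Proof of Theorem 1

> **Algorithm 1** Estimation by sampling chains
>
> 1. For $t=1,\dots,T$, draw $\mathcal C_t$ uniformly from $\mathfrak C_s$ and observe $\hat f_t$ on its members.
> 2. Set $Y_t=\operatorname{top}_{\hat f_t}(\mathcal C_t)$ and $Z_t=|\mathfrak C_s|\,(-1)^{|\mathcal C_t|-1}\varphi(Y_t,\hat f_t(Y_t))$.
> 3. Output $\hat\theta=\frac1T\sum_tZ_t$.

Each round uses at most $s+1$ points. The $Z_t$ are independent, have mean $\theta(P)$ by Lemma 1, and are bounded by $|\mathfrak C_s|$. The error is therefore at most $|\mathfrak C_s|/\sqrt T$. Every chain in $\mathfrak C_s$ is contained in one of $n!/(n-s)!$ maximal chains, each of which has $s+1$ members. This proves (a). For (b), sample a term of Lemma 2 uniformly in the same way. ∎

## 6 Lower Bound

We call any function $2^{[n]}\to\mathbb R$ a *table*, and write $S+i$ for $S\cup\{i\}$. A table $g$ is submodular if and only if the *slack*
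$$g(S+i)+g(S+i')-g(S)-g(S+i+i')$$
is nonnegative for all $S$ and all distinct $i,i'\notin S$. The minimum of an empty subset of $[n]$ is taken to be $n+1$.

### 6.1 Construction of Hard Instances

For $z\in\{0,1\}^{\{0,\dots,s\}}$, writing $Y=S\cap[s]$, define
$$g_z(S)=\max(Y\cup\{0\})-\min([s+1]\setminus Y)+1+\sum_{i=0}^sz_i\mathbf 1[Y=[i]].$$

The other two families have a hidden set $A\subseteq[n]$, which is consulted only on the coordinates in a set $R\subseteq[n]$. For $b\in[0,1]$, define
$$H^{A,b}_R(S)=\mathbf 1[(S\setminus A)\cap R\ne\emptyset]+\mathbf 1[(A\setminus S)\cap R\ne\emptyset]+b\,\mathbf 1[(S\triangle A)\cap R=\emptyset].$$
With $\rho=1/(8n^2)$, define
$$L^A_R(S)=\psi_{\min((S\triangle A)\cap R)}(S),\qquad \psi_j(S)=\begin{cases}\rho^j\sqrt{|S|+1}&(j\notin S),\\ \rho^j\sqrt{n-|S|+1}&(j\in S).\end{cases}$$
For $n\ge2$ and $j\in[n+1]$, we have
$$\rho^j\le\psi_j\le\rho^{j-1}/(8n).\tag{3}$$

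**Lemma 3.** *The tables $g_z$ and $H_R^{A,b}$ are submodular. For $n\ge 2$, if $G$ is a convex combination of tables $L^A_R$, then every table $g$ with $G\le g\le(1+\rho)G$ belongs to $\mathcal F$.*

### 6.2 Proof of Theorem 2

We use the following form of the two-point method.

**Lemma 4.** *Let $P,Q$ be finitely supported. Suppose that, for every choice of $k$ sets, their feedback laws are within total variation distance $\varepsilon>0$. Then every algorithm has error at least $\frac1{16}|\theta(P)-\theta(Q)|\min\{1,1/\sqrt{\varepsilon T}\}$ on some mixture of $P$ and $Q$.*

(a) The table $g_z$ equals $z_i$ when $Y=[i]$, and lies in $\{2,\dots,s\}$ otherwise. Its minimum is $\min_iz_i$, and its smallest minimizer is contained in $[s]$. Let $P$ and $Q$ be the laws of $g_z/s$ for $z$ uniform among the strings with an odd and an even number of zeros, respectively. Each value reads at most one bit of $z$, and any $s$ bits are uniform under both laws. However, $\theta(P)=0$ and $\theta(Q)=2^{-s}/s$.

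(b) Take $s=n$ in (a), and relabel the ground set by a uniformly random permutation. Given the permutation, the feedback laws agree unless the $n+1$ queries are exactly its prefixes. This has probability at most $1/n!$, so Lemma 4 applies with $\varepsilon=1/n!$.

(c) For uniform $A$, consider $H^{A,b}_{[n]}-1$ with $b=0$ and with $b=1$. The two tables differ only at $A$, and their minima are $-1$ and $0$. Apply Lemma 4 with $\varepsilon=k/2^n$. ∎

### 6.3 Duality and an Expansion

Let $V_k$ be the space of finite sums of real functions of a table, each depending on at most $k$ of its entries.

**Lemma 5.** *Let $P_0,Q_0$ be distributions on a finite set $\mathcal G\subseteq\mathcal F$. Suppose that $|\mathbf E_{P_0}\Phi-\mathbf E_{Q_0}\Phi|\le\gamma$ for every $\Phi\in V_k$ with $|\Phi|\le1$ on $\mathcal G$. Then there are $\lambda\le\gamma/2$ and distributions $P_1,Q_1$ on $\mathcal G$ such that $(1-\lambda)P_0+\lambda P_1$ and $(1-\lambda)Q_0+\lambda Q_1$ are $k$-indistinguishable.*

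Below, the bound $|\Phi|\le1$ is used at only finitely many members of $\mathcal F$, which do not depend on $\Phi$. These, together with the supports of $P_0$ and $Q_0$, form $\mathcal G$.

We now describe the expansion. Given tables $(F_R)_{R\subseteq[n]}$ and $t\in[0,1]^n$, put
$$F_t=\sum_R\ \prod_{j\in R}t_j\prod_{j\notin R}(1-t_j)\,F_R.$$
Fix a grid $0=\tau_0<\dots<\tau_N=1$. An *index* of length $a\ge0$ is a sequence
$$\alpha=((j_1,u_1),\dots,(j_a,u_a)),\qquad n\ge j_1>\dots>j_a\ge1,\quad u_l\in[N].$$
Write $J=\{j_1,\dots,j_a\}$. Let $t^\alpha$ have coordinate $\tau_{u_l-1}$ at each $j_l$ and zero elsewhere. Let $t^{\alpha,l}$ be $t^\alpha$ with its first $j_l-1$ coordinates replaced by ones. Define
$$G_\alpha=F_{t^\alpha},\qquad \delta_l=(\tau_{u_l}-\tau_{u_l-1})\,\frac{\partial F_t}{\partial t_{j_l}}\Big|_{t=t^{\alpha,l}}.$$
The table $\delta_l$ depends only on the first $l$ pairs of $\alpha$. Finally, put $\nabla_\delta\Phi(g)=\Phi(g+\delta)-\Phi(g)$ and $\nabla_\alpha=\nabla_{\delta_1}\cdots\nabla_{\delta_a}$.

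**Lemma 6.** *Suppose that, for every index, each set lies in the supports of at most $d$ of the tables $\delta_1,\dots,\delta_a$. Then every $\Phi\in V_k$ satisfies*
$$\Phi(F_{[n]})=\sum_{\alpha:\ a\le dk}\nabla_\alpha\Phi(G_\alpha).\tag{4}$$
*The sum has at most $(nN+1)^{dk}$ terms.*

We bound the terms of (4) by the next two lemmas. Both follow from the growth bound for polynomials in Appendix A.7.

**Lemma 7.** *Consider a finite forest with levels $1,\dots,a$, in which each node of level $l<a$ has a parent in level $l+1$. Let $p$ be a multilinear polynomial of degree at most $k$, with one variable per node, such that $|p|\le1$ on $0/1$ inputs. For a node $\nu$ of level 1, let $c_\nu$ be the coefficient of the product of the variables of $\nu$ and its ancestors. Then $|\sum_\nu c_\nu|\le169^k$.*

Put $\Sigma=[n+1]^2$ and $\sigma_S(A)=(\min(S\setminus A),\min(A\setminus S))\in\Sigma$.

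**Lemma 8.** *Let $\Psi:\Sigma^{2^{[n]}}\to[-1,1]$ be a sum of functions of at most $k$ coordinates each, and let $0<\varepsilon\le1/12$. Then $A\mapsto\Psi(\sigma(A))$ is uniformly within $2(1014(n+1)^4\varepsilon)^k$ of a polynomial of degree $O(k\sqrt{n\log(1/\varepsilon)})$ in the indicator vector of $A$.*

### 6.4 Proof of Theorem 3

Let $A=B\cup D$, where $B$ is a uniformly random subset of $[r]$. Let $P_0$ and $Q_0$ be the laws of $L^A_{[n]}$ for $D=\emptyset$ and $D=[n]\setminus[r]$, respectively. By (3), the unique minimizer is $A$, with value $\rho^{n+1}\sqrt{|A|+1}$. With $v=\rho^{n+1}\sqrt{r+1}$, the two events in the theorem have probability one under $P_0$ and $Q_0$, respectively. It remains to verify the hypothesis of Lemma 5 with $\gamma=2\cdot2^{-r/2}$.

**The increments.** Take $F_R=L_R^A$. For $u\ge1$, let $\tau_u=\min\{1,\rho^{n+2}(1+\rho)^{u-1}\}$, stopping when the value 1 is reached. Then $N=O(n^3\log n)$.

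Fix an index $\alpha$. The first $j_l-1$ coordinates of $t^{\alpha,l}$ are ones, so $\delta_l(S)=0$ unless $\min(S\triangle A)=j_l$. In that case,
$$G_\alpha(S)=\tau_{u_l-1}\psi_{j_l}(S)+(1-\tau_{u_l-1})W,\qquad \delta_l(S)=(\tau_{u_l}-\tau_{u_l-1})(\psi_{j_l}(S)-W).$$
Here $W$ is a convex combination of the values $\psi_j(S)$ with $j>j_l$, and is determined by $S$, $\alpha$ and $A\cap J$. If $u_l=1$, then $\delta_l(S)\le\rho^{n+2}$, while $G_\alpha(S)\ge\rho^{n+1}$. If $u_l>1$, then $\delta_l(S)\le\rho\tau_{u_l-1}\psi_{j_l}(S)$. In both cases,
$$0\le\delta_l\le\rho\,G_\alpha.\tag{5}$$
The supports of the $\delta_l$ are disjoint, so (4) holds with $d=1$.

A term of (4) with $a=0$ or $j_1\le r$ depends only on $B$. It therefore has the same expectation for both choices of $D$.

**The remaining terms.** Fix $D$ and an index with $j_1>r$ and $a\le k$, and condition on $A\cap J$. Then $G_\alpha$ is fixed, and $A$ is uniform on a family $\mathcal A$ of at least $2^{r-k}$ sets.

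Form a forest whose nodes of level $l$ are the pairs $(l,A\cap[j_l-1])$ with $A\in\mathcal A$. The parent of $(l,Y)$ is $(l+1,Y\cap[j_{l+1}-1])$. Since $j_1>r$, the nodes of level 1 correspond bijectively to the members of $\mathcal A$.

A node $\nu=(l,Y)$ determines the table $\delta_l$, which we now write as $\delta_\nu$. These tables have pairwise disjoint supports over the whole forest. Indeed, if $\delta_\nu(S)\ne0$, then $j_l$ is the first element of $J$ at which $S$ differs from the fixed set $A\cap J$, and $Y=S\cap[j_l-1]$. So $S$ determines $\nu$.

By disjointness, (5) and Lemma 3, the table $G_\alpha+\sum_\nu x_\nu\delta_\nu$ lies in $\mathcal F$ for *every* $0/1$ vector $x$. Hence
$$p(x)=\Phi\Big(G_\alpha+\sum_\nu x_\nu\delta_\nu\Big)$$
is bounded by 1 on $0/1$ inputs. Its multilinear representation has degree at most $k$, because each entry of the table depends on at most one variable. For $A\in\mathcal A$, the mixed difference $\nabla_\alpha\Phi(G_\alpha)$ is the coefficient of $p$ along the path of $A$. Lemma 7 gives
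$$\big|\mathbf E[\nabla_\alpha\Phi(G_\alpha)]\big|\le2^{k-r}169^k.$$

Summing over the indices and the two choices of $D$, we obtain
$$|\mathbf E_{P_0}\Phi-\mathbf E_{Q_0}\Phi|\le2\cdot2^{-r}\big(338(nN+1)\big)^k.$$
This is at most $2\cdot 2^{-r/2}$ when $r\ge Ck\log n$ and $C$ is large enough. ∎

### 6.5 Proof of Theorem 4

Put $N=3n^2$, $\tau_u=u/N$, $\eta=1/(2N)$, and
$$F^{A,b}_R(S)=\tfrac12\big(H^{A,b}_R(S)-1\big)+|S|(n-|S|)/n^2.$$
These tables have values in $[-1/2,3/4]$, and all their slacks are at least $2/n^2$. Every table within $3\eta=1/(2n^2)$ of a convex combination of them therefore lies in $\mathcal F$.

For uniform $A$, let $P_0$ and $Q_0$ be the laws of $F^{A,0}_{[n]}$ and $F^{A,1}_{[n]}$. The minimum is at most $-1/4$ under $P_0$ and at least $0$ under $Q_0$. It suffices to verify the hypothesis of Lemma 5 with $\gamma=1/50$, since the resulting gap is at least $0.99/4-0.02>1/5$.

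**Reduction to simple terms.** Let $e_A$ be the table equal to 1 at $A$ and 0 elsewhere. Then
$$\Phi(F^{A,1}_{[n]})-\Phi(F^{A,0}_{[n]})=\sum_{b\in\{0,1/N,\dots,1-1/N\}}\nabla_{\eta e_A}\Phi(F_{[n]}^{A,b}).\tag{6}$$
For this family, $|\delta_l|\le\eta$, and $\delta_l(S)=0$ unless $j_l$ is one of the two entries of $\sigma_S(A)$. We may therefore apply Lemma 6, with $d=2$, to $\nabla_{\eta e_A}\Phi\in V_k$. After each $\nabla_\alpha$ is expanded, (6) becomes a signed sum of at most $N4^k(nN+1)^{2k}=n^{O(k)}$ terms of the form
$$\Delta(A)=\Phi(G_\alpha+\xi+\eta e_A)-\Phi(G_\alpha+\xi),\qquad \xi=\sum_{l\in I}\delta_l,\quad I\subseteq[a].$$

**Each term has small mean.** Fix $b,\alpha,I$, and condition on $A\cap J$. This fixes $G_\alpha$. The value $\delta_l(S)$ now depends on $A$ only through whether each entry of $\sigma_S(A)$ is less than $j_l$. Thus $\xi(S)=\xi_S(\sigma_S(A))$ for fixed functions $\xi_S:\Sigma\to[-2\eta,2\eta]$, which we set to zero on states that never occur.

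For $h\in\{0,1\}$ and an *arbitrary* $\sigma\in\Sigma^{2^{[n]}}$, let $\Psi_h(\sigma)$ be the value of $\Phi$ at the table
$$S\mapsto G_\alpha(S)+\xi_S(\sigma_S)+\eta\,\mathbf 1\big[\sigma_S=(n+1,n+1),\ |S|\equiv h\ (\mathrm{mod}\ 2)\big].$$
This table lies in $\mathcal F$, so Lemma 8 applies to $\Psi_h$. Since $\sigma_S(A)=(n+1,n+1)$ exactly when $S=A$,
$$\Delta(A)=(-1)^{|A|}\big(\Psi_0(\sigma(A))-\Psi_1(\sigma(A))\big).$$

Take $\varepsilon=n^{-C'}$ in Lemma 8, for a large constant $C'$. If $c$ is small enough in terms of $C'$, the approximating polynomials have degree less than $n-2k$. At least $n-2k$ bits of $A$ remain uniform, so these polynomials are orthogonal to $(-1)^{|A|}$. Hence
$$|\mathbf E[\Delta(A)]|\le4\big(1014(n+1)^4n^{-C'}\big)^k.$$
For large $C'$, the sum of these bounds over all $n^{O(k)}$ terms is at most $1/50$. ∎

## 7 Conclusion and Open Questions

Exactly $n+1$ points per oracle are needed to learn the distribution of the oracle's minimizer and minimum value, and allowing constant error saves at most a logarithmic factor. We have not determined whether that factor can actually be saved. For the expected minimum alone at a fixed accuracy, our bounds leave the threshold between order $\sqrt{n/\log n}$ and $n+1$. The exact constant under Assumption 2 is also open.

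## A Proof of Lemmas

### A.1 Proof of Lemma 1

Order the sets of size at most $s$ lexicographically by $(g(X),|X|)$, breaking ties arbitrarily. The first set is $X^*$, and the last member of a chain is its top. For every $Z$,
$$g(Z\cap X^*)\le g(Z)+g(X^*)-g(Z\cup X^*)\le g(Z).$$
So every nonempty initial segment $\mathcal I$ of the order is closed under $Z\mapsto Z\cap X^*$.

For $Z\in\mathcal I$, let $\mu(Z)$ be the sum of $(-1)^{|\mathcal C|-1}$ over the chains in $\mathcal I$ whose largest set is $Z$. Then
$$\sum_{Y\in\mathcal I,\ Y\subseteq Z}\mu(Y)=1,\tag{7}$$
because adding or removing $Z$ pairs off all the chains counted, except $\{Z\}$.

We claim that $\mu(Z)=0$ whenever $Z\not\subseteq X^*$. By induction on $|Z|$, the only proper subsets of $Z$ that contribute to (7) lie in $Z\cap X^*$. They contribute 1 in total, by (7) applied to $Z\cap X^*$. This proves the claim.

Now (7) at $X^*$ shows that the signed count of all nonempty chains in $\mathcal I$ is 1. Subtracting the counts for consecutive initial segments, the signed count of chains with top $X$ is 1 for $X=X^*$ and 0 otherwise. This gives (2). ∎

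### A.2 Proof of Lemma 2

Along a maximal chain, let $U$ and $D$ be the sets of elements whose addition increases and decreases $g$, respectively. By diminishing returns, the total increase is at most $g(U)-g(\emptyset)$, and the total decrease is at most $g([n]\setminus D)-g([n])$. This is the usual bound on greedy vectors (cf. [11]). Hence $g$ changes value at most $2M$ times along any chain.

Fix a chain $\mathcal C$. Let $\mathcal W$ be the set of sequences of length $|\mathcal C|$ over the progression that have at most $2M+1$ maximal constant runs. The term of $\mathcal C$ in (2), with $s=n$, is a function on $\mathcal W$.

For $w\in\mathcal W$ with runs starting at $p_1<\dots<p_q$, define
$$\pi_w(w')=\mathbf 1[\,w'_{p_i}=w_{p_i}\text{ for all }i\,].$$
If $\pi_w(w')=1$, then a run of $w'$ starts in each interval $(p_{i-1},p_i]$. So either $w'=w$, or $w'$ has more runs, or it has equally many runs and a smaller sum of starting positions. The matrix $(\pi_w(w'))$ is therefore triangular with unit diagonal in a suitable order.

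Thus the $\pi_w$ form a basis of the functions on $\mathcal W$, and each reads at most $2M+1$ entries. Expand every term of (2) in this basis. Since $|\varphi|\le1$, the coefficients are bounded in terms of $n$ and $M$. ∎

### A.3 Proof of Lemma 3

**The table $g_z$.** It suffices to work on the ground set $[s]$. Both $\max(Y\cup\{0\})$ and $-\min([s+1]\setminus Y)$ are submodular. The bits $z_j$ can reduce a slack only if $Y$ or $Y+i+i'$ is a prefix, and by at most 1 in each case. If $Y=[j]$, the first function has slack $\min\{i,i'\}-j\ge1$. If $Y+i+i'=[j]$, the second has slack $j+1-\max\{i,i'\}\ge1$.

**The table $H_R^{A,b}$.** Restricting the ground set, we may assume $R=[n]$. The first two indicators are submodular. The third term reduces a slack only if $S=A$ or $S+i+i'=A$, and then by $b\le1$. In these two cases the first and the second indicator, respectively, has slack 1.

**The table $L=L^A_R$.** We show that
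$$L(S+i)+L(S+i')\ge(1+\rho)\big(L(S)+L(S+i+i')\big).\tag{8}$$
Let $j$ be the smallest subscript of $\psi$ used at these four sets.

If $j\notin\{i,i'\}$, all four sets use $\psi_j$, with the same branch of its definition. Then (8) follows from
$$\sqrt{x-1}+\sqrt{x+1}\le2\sqrt x\,\Big(1-\frac1{8x^2}\Big)\le 2\sqrt x\,(1-\rho)\qquad(1\le x\le n).$$

Otherwise we may assume $j=i$. If $i\in A$, the sets using $\psi_j$ are $S$ and $S+i'$. By the definition and (3),
$$L(S+i')\ge\Big(1+\frac1{3n}\Big)L(S),\qquad L(S+i+i')\le\frac{L(S)}{8n}.$$
If $i\notin A$, the sets using $\psi_j$ are $S+i$ and $S+i+i'$, and similarly
$$L(S+i)\ge\Big(1+\frac1{3n}\Big)L(S+i+i'),\qquad L(S)\le\frac{L(S+i+i')}{8n}.$$
Both cases give (8), since $(1+\rho)(1+\frac1{8n})\le1+\frac1{3n}$.

Inequality (8) passes to convex combinations $G$. It implies that every $g$ between $G$ and $(1+\rho)G$ has nonnegative slacks. The bound on the range follows from (3). ∎

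### A.4 Proof of Lemma 4

Put $\gamma=\frac14\min\{1,1/\sqrt{\varepsilon T}\}$ and $P_\pm=\frac{1\pm\gamma}2P+\frac{1\mp\gamma}2Q$. For fixed queries, let $p,q,p_\pm$ be the corresponding feedback laws. Since $p_-\ge(p+q)/4$,
$$D_{\rm KL}(p_+\|p_-)\le\sum\frac{\gamma^2(p-q)^2}{p_-}\le4\gamma^2\sum|p-q|\le8\gamma^2\varepsilon\le\frac1{2T}.$$
By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $1/2$. The targets differ by $\gamma|\theta(P)-\theta(Q)|$, so one of the two errors is at least a quarter of this amount. ∎

### A.5 Proof of Lemma 5

The functional $\Phi\mapsto\mathbf E_{P_0}\Phi-\mathbf E_{Q_0}\Phi$ has norm at most $\gamma$ on the restriction of $V_k$ to $\mathcal G$. By the Hahn–Banach theorem, it is represented by a signed measure $\mu=\mu^+-\mu^-$ on $\mathcal G$ with $\|\mu\|_1\le\gamma$. Constants belong to $V_k$, so $\mu^+$ and $\mu^-$ have the same mass $w\le\gamma/2$.

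The distributions $(P_0+\mu^-)/(1+w)$ and $(Q_0+\mu^+)/(1+w)$ agree on $V_k$, which contains the indicator of every event involving $k$ values. Take $\lambda=w/(1+w)$. ∎

### A.6 Proof of Lemma 6

Put $G'_\alpha=F_{t^{\alpha,a}}$ for $a\ge1$, and $G'_\emptyset=F_{[n]}$. Move from $G_\alpha$ to $G'_\alpha$ by raising the coordinates $1,\dots,j_a-1$ in this order, each through the grid, where $j_0=n+1$.

Consider the step that raises coordinate $j$ from $\tau_{u-1}$ to $\tau_u$, and let $\beta$ be $\alpha$ followed by $(j,u)$. The step starts at $G'_\beta$. Since $F_t$ is affine in $t_j$, it adds the last increment of $\beta$. Telescoping gives
$$\nabla_\alpha\Phi(G'_\alpha)=\nabla_\alpha\Phi(G_\alpha)+\sum_\beta\nabla_\beta\Phi(G'_\beta),$$
where $\beta$ ranges over the extensions of $\alpha$ by one pair. Iterate this identity, starting from the empty index.

If $a>dk$, any $k$ sets all lie outside the support of some $\delta_l$. The difference operators commute, so $\nabla_\alpha\Phi=0$. This proves (4). The number of indices is at most $\sum_{a\le dk}(nN)^a\le(nN+1)^{dk}$. ∎

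### A.7 Proof of Lemma 7

We first record a growth bound. If a polynomial $p$ of total degree at most $k$ satisfies $|p|\le1$ on a cube $[0,\beta]^m$ with $0<\beta\le1$, then
$$|p(z)|\le(13/\beta)^{2k}\qquad(z\in\mathbb C^m,\ \|z\|_\infty\le2).\tag{9}$$
To see this, write $z=\frac\beta2\mathbf 1+x+\mathrm iy$ with real $x,y$ of sup norm at most 3. The polynomial $(u,v)\mapsto p(\frac\beta2\mathbf 1+\frac\beta6(ux+vy))$ is bounded by 1 on $[-1,1]^2$. Bernstein's classical growth inequality gives $|q(w)|\le(2|w|+1)^k\max_{[-1,1]}|q|$ for every complex univariate $q$ of degree at most $k$. Apply it in each variable, at $(u,v)=(6/\beta,6\mathrm i/\beta)$.

Now let $z_1,\dots,z_a$ be independent and uniform on the unit circle. Let $\zeta_\nu$ be independent uniform signs on levels $2,\dots,a$, and put $\zeta_\nu=1$ on level 1. For a node $\nu$ of level $l$, substitute
$$x_\nu=z_l\,\zeta_\nu\,\zeta_{\mathrm{parent}(\nu)},$$
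omitting the last factor when $l=a$.

In $\mathbf E[p(x)\bar z_1\cdots\bar z_a]$, averaging over the $z_l$ keeps exactly the monomials with one node in each level. Averaging over the signs then keeps those in which each node is the parent of the preceding one. The expectation is therefore $\sum_\nu c_\nu$. By multilinearity, $|p|\le1$ on the unit cube, so (9) with $\beta=1$ completes the proof. ∎

### A.8 Proof of Lemma 8

Fix $\omega_0\in\Sigma$, and introduce variables $x_{S,\omega}$ for $\omega\ne\omega_0$. Let $p(x)$ be the expectation of $\Psi(\sigma)$ when the $\sigma_S$ are independent and $\Pr[\sigma_S=\omega]=x_{S,\omega}$, with the remaining probability on $\omega_0$. This is a polynomial of degree at most $k$. It is bounded by 1 when all variables lie in $[0,(n+1)^{-2}]$, and it equals $\Psi(\sigma(A))$ at $x_{S,\omega}=\mathbf 1[\sigma_S(A)=\omega]$.

Each of these indicators is either zero or a conjunction of at most $n$ literals in the bits of $A$. By [4], such a conjunction has a uniform $(\varepsilon/2)$-approximation of degree $O(\sqrt{n\log(1/\varepsilon)})$. Choose polynomials $y_{S,\omega}(A)$ of this degree within $\varepsilon$ of $2x_{S,\omega}-1$. Define, coordinatewise,
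$$x(z)=\tfrac12\Big(1+y\,\big(1-z(1-y^2)\big)^{-1/2}\Big).$$
Then $x(1)=\frac12(1+y/|y|)$ is the exact vector of indicators. Since $|1-y^2|\le3\varepsilon$, the function $x(z)$ is analytic and satisfies $\|x(z)\|_\infty\le2$ for $|z|\le1/(6\varepsilon)$.

Write $p(x(z))=\sum_{i\ge0}q_iz^i$. The coefficient of $z^i$ in $x(z)$ has degree $2i+1$ in $y$, so $q_i$ is a polynomial of degree at most $k+2i$ in $y$. By (9) and Cauchy's estimate,
$$|q_i|\le\big(169(n+1)^4\big)^k(6\varepsilon)^i.$$
Hence $\sum_{i<k}q_i$ has degree less than $3k$ in $y$, and it differs from $p(x(1))=\Psi(\sigma(A))$ by at most $2(1014(n+1)^4\varepsilon)^k$. ∎
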